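# AN EXACT PENALTY PARAMETER INDEPENDENT OF THE HORIZON FOR TYPICAL TIME-INVARIANT CONTROL SYSTEMS

Claude

*Autonomous unpublished manuscript*

We study the exact nondifferentiable penalty for a discrete-time control problem with a Lipschitz terminal cost. The system is time-invariant and of class $C^3$, with box-constrained controls, a compact trapping region and an invertible state Jacobian. The least exact penalty parameter can grow exponentially with the horizon. We show that after one arbitrarily small random perturbation of the system, the same at every step, this parameter is bounded in probability uniformly in the horizon. No contraction or controllability is assumed, and one scalar control is enough. The constant is obtained by compactness and is not explicit.

## 1. INTRODUCTION

Consider the system

$$x_{t+1}=g(x_t,u_t),\qquad u_t\in U=[-1,1]^m,\qquad t=0,\dots,T-1, \tag{1}$$

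where $m\ge1$ and the initial state $x_0=\bar x$ lies in a compact set $X\subset\mathbb R^n$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_k$ for the $C^k$ norm on a fixed box containing $X\times U$ in its interior. Throughout we assume:

**(A)** $g$ is $C^3$ on this box, $g(X\times U)\subset\operatorname{int}X$, and $\det g_x\neq0$ on $X\times U$.

The last condition holds for maps obtained by sampling a differential equation. Chaotic dynamics are allowed.

Let $f:X\to\mathbb R$ have Lipschitz constant $M$, and let $V_T(g)$ be the minimum of $f(x_T)$ subject to (1). Nurminski [1] proposed minimizing instead

$$\Phi_\lambda(x,u)=f(x_T)+\lambda\max_{0\le t<T}|x_{t+1}-g(x_t,u_t)|, \tag{2}$$

with the states as independent variables. Here we take $x_t\in X$ and $u_t\in U$. Denote by $\lambda_T(g)$ the least $\lambda\ge0$ such that $\min\Phi_\lambda=V_T(g)$. For $\lambda>\lambda_T(g)$ the two problems have the same solutions. The estimate in Theorem 1 of [1] gives

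$$\lambda_T(g)\le M(1+L+\dots+L^{T-1}), \tag{3}$$

where $L$ is a Lipschitz constant of $g$ in $x$.

This bound is attained. Take $X=[-3,3]$, $g(x,u)=2\tanh x+(1+u)/4$, $\bar x=0$ and $f(x)=x$. Then $V_T=0$. The control $u_t\equiv-1$, with an error $-\delta$ at each step, leads to $x_T=-(2^T-1)\delta+o(\delta)$. Hence $\lambda_T=2^T-1$.

Our aim is to show that such behaviour is exceptional. This cannot follow from the dynamics alone. For an uncontrolled map near Smale's solenoid, the derivative of $x_T$ with respect to $x_1$ grows exponentially, whatever small perturbation is made.

General conditions for exactness on a fixed horizon are given in [2]. Estimates uniform in the horizon are known near a given solution under uniform controllability and second-order conditions [3,4]. For a fixed program with inequality constraints, calmness holds for almost every right-hand side [5], and smoothed analysis [6] obtains quantitative bounds by perturbing the data independently. The difficulty in (1) is that a single map determines all $T$ constraints, so a perturbation that helps at one time may do harm at another.

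We overcome this by rearranging the pieces of an approximate trajectory until one perturbation helps all along it. The result is a connecting lemma for control systems. For maps without control, connecting lemmas for pseudo-orbits are known in the $C^1$ topology [7]. Here the perturbation is a polynomial from a finite list, its size is proportional to the error, and the number of steps is preserved.

Several ingredients have earlier sources. Enlarging the control range is a standard device [8]. Lemma 1 is a discrete relative of the genericity results for singular curves [9]. Lemma 2 adapts the second-order open mapping argument of [10, Chapter 20]. The comparison of normals at nearby points resembles Mather's graph theorem [11], and the rearrangement is the double-bridge move for travelling salesman tours [12].

Section 2 states the main theorem and reduces it to the connecting property. Section 3 studies singular paths, and Section 4 proves the connecting property. Section 5 gives consequences for computation.

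## 2. THE CONDITIONS FOR EQUIVALENCE UNIFORMLY IN THE HORIZON

Let $\mu_1,\mu_2,\dots$ be all the products of a monomial in $(x,u)$ and a coordinate vector of $\mathbb R^n$. Put

$$g_\omega=g+\sum_j\sigma_j\omega_j\mu_j,\qquad \omega\in\Omega=[-1,1]^{\mathbb N}, \tag{4}$$

where the $\omega_j$ are independent and uniformly distributed. The amplitudes $\sigma_j>0$ are arbitrary, provided that $\sum\sigma_j\|\mu_j\|_3$ is small enough for every $g_\omega$ to satisfy (A). Once $\omega$ is drawn, the system is deterministic and time-invariant.

We also allow a free terminal time. Put $V_\infty=\inf_TV_T$, and let $\lambda_\infty$ be the least $\lambda\in[0,\infty]$ such that $\Phi_\lambda\ge V_\infty$ for all horizons.

**Theorem 1.** Let $g$ satisfy (A), and let $\alpha>0$. There are a constant $C$ and a set $\Omega_\alpha\subset\Omega$ of probability at least $1-\alpha$ such that

$$\Pr\{\omega\in\Omega_\alpha:\ \lambda_T(g_\omega)>KM\}\le C/K \tag{5}$$

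for every $T\in\mathbb N\cup\{\infty\}$, every $f$ with Lipschitz constant $M$, and every $K>0$.

In particular, there is one value of $\lambda$ which, for each horizon, makes (2) exact with probability at least $1-2\alpha$.

A *path* of length $\ell$ is a sequence $w=(x_0,u_0,x_1,\dots,u_{\ell-1},x_\ell)$ with $x_t\in X$ and $u_t\in U$. Its *defect* for a map $G$ is $\max_t|x_{t+1}-G(x_t,u_t)|$. A *$G$-path* is a path with zero defect.

**Definition.** A system $g$ has the *connecting property* if there are constants $\rho,C_0>0$ and a finite set $\mathcal D$ of nonzero polynomial maps for which the following holds. Let $\|g'-g\|_2\le\rho$. Let a path from $\bar x$, of any length $T$, have $g'$-defect $\delta\in(0,\rho^2]$ and last state $x_T$. Then there is $d\in\mathcal D$ such that, for every $s\in[\delta/\rho,\rho]$, some $(g'+sd)$-path of length $T$ from $\bar x$ ends within $C_0s$ of $x_T$.

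We take $\rho$ so small that all these maps $g'+sd$ send $X\times U$ into $X$. Lemma 1 and Theorem 2 below show that $g_\omega$ has the connecting property almost surely.

**Proof of Theorem 1.** Each $\omega^0$ with the connecting property has an open neighbourhood

$$\mathcal N=\{\omega:\|g_\omega-g_{\omega^0}\|_2<\rho\}.$$

Countably many such neighbourhoods cover almost all of $\Omega$, so finitely many cover a set of probability at least $1-\alpha$. It therefore suffices to prove (5) with $\Omega_\alpha$ replaced by one $\mathcal N$. We may assume that $M=1$ and $K\ge2\Delta/\rho^2$, where $\Delta=\operatorname{diam}X$.

Let $\omega\in\mathcal N$ and $\lambda_T(g_\omega)>K$. Then some path from $\bar x$ of a permitted length, with defect $\delta>0$ and last state $y$, satisfies $f(y)+K\delta<V_T(g_\omega)$. Hence $K\delta\le\Delta$ and $\delta\le\rho^2/2$. Choose a rational $a\in[\delta/\rho,2\delta/\rho]$. The connecting property gives $d\in\mathcal D$ with

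$$\tfrac12K\rho a\le\Delta,\qquad V_T(g_\omega+sd)\le V_T(g_\omega)-\tfrac12K\rho a+C_0s\quad(a\le s\le\rho). \tag{6}$$

Let $P_d$ be the set of $\omega\in\mathcal N$ satisfying (6) for some rational $a\in(0,\rho]$. It is a Borel set, because $V_T$ is upper semicontinuous.

Adding $\tau d$ to $g_\omega$ moves finitely many coordinates of $\omega$ along a line. On such a line, take a compact subset $S$ of $P_d$ contained in a $\tau$-interval of length $\rho$. Cover $S$ by the intervals $(\tau-a,\tau+a)$ supplied by (6). By Vitali's lemma there are finitely many disjoint ones, with centres $\tau_1<\dots<\tau_l$, such that $\operatorname{mes}S\le6\sum a_i$.

Since $a_i\le\tau_{i+1}-\tau_i\le\rho$, we can apply (6) at $\tau_i$ with $s=\tau_{i+1}-\tau_i$ and sum over $i<l$. The oscillation of $V_T$ is at most $\Delta$, and the first inequality of (6) bounds $a_l$. Thus

$$\tfrac12K\rho\sum_{i=1}^la_i\le2\Delta+C_0\rho .$$

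Each line therefore meets $P_d$ in a set of measure $O(1/K)$, uniformly in $T$ and $f$. Fubini's theorem and summation over $d\in\mathcal D$ give (5). Q.E.D.

## 3. SOME THEORY OF SINGULAR PATHS

The distance between paths of equal length is the largest distance between corresponding states or controls. The distance to an empty set is infinite. A map $G$ *realizes* a path if some $G$-path has the same length, first state and last state.

Along a $g$-path put $A_t=g_x(x_t,u_t)$ and $B_t=g_u(x_t,u_t)$. Let $E(u)$ denote the last state as a function of the control sequence, with the first state fixed. A control coordinate is *free* if it lies in $(-1,1)$.

A *costate* is a nonzero solution of $p_t=A_t^{\top}p_{t+1}$. By (A), none of its terms vanishes, and any one term determines the others. A costate is *singular* if $B_t^\top p_{t+1}=0$ for all $t$, and a $g$-path is singular if it has such a costate. The *Hessian* of a costate on a path of length $\ell$ is the matrix of second derivatives of $\langle p_\ell,E(u)\rangle$ with respect to the free coordinates.

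Put $N=9n(10n+3)$.

**Definition.** A system $g$ satisfying (A) is *regular* if it has the following properties.

**(R1)** If a singular path has $x_a=x_b$ and $x_c=x_e$, where $a<b\le c<e$, then between the times $a$ and $e$ it runs round a single cycle of distinct states, with periodic controls. A singular path from $\bar x$ has no repeated state.

**(R2)** On a singular path of length $N$, any costate such that $p_{t+1}$ is orthogonal to the free columns of $B_t$ for all $t$ is a multiple of any given singular costate.

**(R3)** On a singular path of length $N$, the Hessian of a singular costate has rank at least $4n+1$.

**Lemma 1.** The system $g_\omega$ is regular almost surely.

**Proof.** Fix a length $\ell$, and fix all the $\omega_j$ except those of the monomials of degree at most $3\ell$. The distinct states of a path and its distinct pairs $z=(x_t,u_t)$ are the vertices and edges of a connected directed graph. If it has $v$ vertices and $k$ edges, it has $c=k-v+1$ independent cycles. There are finitely many patterns of coincidences and of free coordinates, and we treat each separately.

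By Hermite interpolation, the map sending $(z_1,\dots,z_k,\omega)$ to the points $z_i$ and the 2-jets of $g_\omega$ at them is a $C^1$ submersion when the $z_i$ are distinct. Each event below says that these data lie in a semialgebraic set $S$. Call $k(n+m)-\operatorname{codim}S$ its *expected dimension*. If this number is negative, the preimage of $S$ is a finite union of $C^1$ manifolds of dimension less than the number of varying $\omega_j$. Its projection is then a null set, and the event has probability zero.

The vertices and controls have $nv+mk$ parameters, and the state equations impose $nk$ conditions. The direction of the terminal costate adds $n-1$ parameters. For fixed matrices $A_t$ and a fixed costate, singularity imposes at least $m$ conditions on the matrix $B$ of each edge. So if $b$ of the $mk$ control coordinates are not free, singular paths, together with their costate directions, have expected dimension at most

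$$2n-1-nc-b. \tag{7}$$

Thus $c\le1$ almost surely. Fixing the first state subtracts a further $n$, so $c=0$ for paths from $\bar x$. When $c\le1$, every closed directed walk uses only the edges of one simple cycle. So does every walk between two vertices of that cycle, since it can be closed along the cycle. This proves (R1).

By (R1), a singular path of length $N$ contains either $9n$ consecutive distinct edges or $10n+1$ consecutive turns round a simple cycle. Indeed, if both its first $9n$ edges and its last $9n$ edges contain a repetition, it is periodic in between, with period at most $9n$.

We show that on either kind of subpath the conclusion of (R2) holds and the Hessian has rank greater than $5n$. This suffices. The conclusion of (R2) passes to the whole path. By the chain rule, the Hessian of the subpath differs from a principal submatrix of the whole Hessian by a matrix of rank at most $n$.

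*Distinct edges.* There are $9nm-b$ free coordinates. A second, independent costate orthogonal to the free columns adds at most $n-1$ parameters and imposes $9nm-b$ conditions. By (7) the expected dimension is at most $3n-2-9nm<0$.

The diagonal entries of the Hessian can be varied independently, through the derivatives $\partial^2g/\partial u_i^2$, without changing its other entries. A symmetric matrix of rank $r$ has a nonsingular principal submatrix of order $r$. The vanishing of its Schur complement determines the remaining diagonal entries. Hence rank at most $5n$ imposes at least $9nm-b-5n$ conditions, and the expected dimension is at most $7n-1-9nm<0$.

*A cycle with $k$ edges.* Such cycles have expected dimension $mk-b$. Let $A$ be the product of the state Jacobians over one turn. The terminal values of the singular costates, together with zero, form a subspace $W$ of some dimension $r\ge1$. By the Cayley–Hamilton theorem, $W$ is invariant under $A^\top$.

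The choice of $W$ has $r(n-r)$ parameters. Its invariance imposes equally many conditions, since multiplication of invertible matrices is a submersion. Singularity imposes $rmk$ further conditions. So the expected dimension is at most $mk(1-r)-b$. Almost surely, then, $r=1$ and $b=0$, which gives the conclusion of (R2). The remaining case has expected dimension at most zero.

In that case the costates following the $10n+1$ passages through a given edge are proportional. Add $\tau q$ to $\partial^2g/\partial u_1^2$ at this edge, where $q$ is not orthogonal to them. The Hessian changes by $\tau$ times a diagonal matrix of rank $10n+1$. It can therefore have rank at most $5n$ for at most one $\tau$. This is one more condition, so the expected dimension is negative. Q.E.D.

For the rest of Sections 3 and 4, the system $g$ is regular.

**Definition.** A costate on a $g$-path of length at least $N$ is *admissible* if

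$$\langle p_{t+1},B_t(a-u_t)\rangle\le0\qquad\text{for all }a\in U\text{ and all }t, \tag{8}$$

and if, in case it is singular, its Hessian on every subpath of length $N$ has at most $2n$ positive eigenvalues. A $g$-path is *critical* if it has an admissible singular costate.

Subpaths of length at least $N$ of a critical path are critical. The set $\mathcal C_\ell$ of critical paths of length $\ell$ is compact, since free coordinates and positive eigenvalues persist under small changes.

By (8), an admissible costate is orthogonal to the free columns. By (R2) and (R3), a critical path therefore has exactly one admissible costate up to a positive factor. After normalization this costate depends continuously on the path, because its graph is closed.

Finally, put $h_0(x,u)=g_u(x,u)u$. On a path that is not critical, (8) shows that every admissible costate satisfies

$$\sum_t\langle p_{t+1},h_0(x_t,u_t)\rangle=\sum_t\sum_{i=1}^m|(B_t^\top p_{t+1})_i|>0. \tag{9}$$

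**Lemma 2.** Let $\mathcal K$ be a compact set of pairs $(w,h)$, where the $w$ are $g$-paths of bounded length at least $N$, and $h\in C(X\times U,\mathbb R^n)$. Suppose that

$$\sum_t\langle p_{t+1},h(x_t,u_t)\rangle>0 \tag{10}$$

for every $(w,h)\in\mathcal K$ and every admissible costate of $w$. For each $\zeta>0$ there is $\rho>0$ with the following property. Let $(w,h)\in\mathcal K$, $0<s\le\rho$ and $\|g'-g\|_2\le\rho$. Let $G$ be continuous, with $|G-g'-sh|\le\rho s$ on $X\times U$. Then $G$ realizes every path that lies within $\rho$ of $w$ and has $g'$-defect at most $\rho s$. The realizing path can be chosen within $\zeta$ of $w$.

**Proof.** Suppose not, and take counterexamples with $\rho_k\to0$. Denote their data by $s_k,g_k,G_k$, and the paths to be realized by $\tilde w_k$. Passing to a subsequence, we may assume that their pairs converge to some $(w,h)\in\mathcal K$ of length $\ell$. Then $\tilde w_k\to w$.

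Let $u$ and $u^k$ be the control sequences of $w$ and $\tilde w_k$. Let $E$ be the endpoint map of $w$, and let $E_k$ and $\tilde E_k$ be the endpoint maps of $g_k$ and $G_k$ from the first state of $\tilde w_k$. Then $E_k\to E$ in $C^2$. Put

$$e=-\sum_tA_{\ell-1}\cdots A_{t+1}h(x_t,u_t).$$

The last state of $\tilde w_k$ is $y_k=E_k(u^k)+o(s_k)$. Linearizing the state equations gives

$$\tilde E_k(u')=E_k(u')-s_ke+o(s_k), \tag{11}$$

uniformly for $u'\in U^\ell$ with $|u'-u^k|=O(\sqrt{s_k})$.

By (R2), up to positive factors $w$ has at most two singular costates. For each such costate $p^j$ that is not admissible, there is a $(2n+1)$-dimensional space of variations of the free coordinates of some subpath on which the Hessian of that subpath is positive definite. Choose a unit vector $v_{jk}$ in this space with $E_k'(u^k)v_{jk}=0$. If there are two such costates, require also $E_k''(u^k)(v_{1k},v_{2k})=0$. These are at most $2n$ linear conditions.

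Passing to a subsequence, let $v_{jk}\to v_j$, and put $q_j=\frac12E''(u)(v_j,v_j)$. Since the $A_t$ are invertible, $v_j$ causes no first-order change in the last state of its subpath. The chain rule therefore gives $\langle p^j_\ell,q_j\rangle>0$.

Let $\Gamma$ be the convex cone generated by the $q_j$ and by the vectors $E'(u)(a-u)$ with $a\in U^\ell$. A nonzero vector of its polar cone is the terminal value of a costate that satisfies (8) and is not a positive multiple of any $p^j$. That costate is admissible, so $\langle p_\ell,e\rangle<0$ by (10). By the separation theorem, $e\in\operatorname{int}\Gamma$.

Take a simplex $\Sigma\subset\Gamma$ with $e$ in its interior. Barycentric coordinates give finitely many points $a_i\in U^\ell$ and continuous functions $\alpha_i,\beta_j\ge0$ on $\Sigma$ such that

$$y=\sum_i\alpha_i(y)E'(u)(a_i-u)+\sum_j\beta_j(y)q_j .$$

Define

$$u^k(y)=u^k+s_k\sum_i\alpha_i(y)(a_i-u^k)+\sum_j\sqrt{s_k\beta_j(y)}\;v_{jk}.$$

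For large $k$ this lies in $U^\ell$, because the $v_{jk}$ involve only coordinates that are free for $w$. Taylor's formula and (11) give, uniformly on $\Sigma$,

$$\tilde E_k(u^k(y))-y_k=s_k(y-e)+o(s_k).$$

For large $k$, the continuous map $y\mapsto y-\big(\tilde E_k(u^k(y))-y_k\big)/s_k$ therefore sends $\Sigma$ into itself. By Brouwer's theorem it has a fixed point, at which $\tilde E_k(u^k(y))=y_k$. The resulting $G_k$-paths realize $\tilde w_k$ and converge to $w$, a contradiction. Q.E.D.

## 4. REARRANGEMENT METHOD

By (9), the perturbation $h_0$ deals with the parts of a path that stay away from critical paths. Near a critical path we must push in the direction of the costate. Two passages near the same state may call for opposite pushes. We shall remove all but a bounded number of these conflicts by changing the order of the pieces of the path.

**Theorem 2.** Every regular system has the connecting property.

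**Proof.** All constants below depend only on $g$, $X$ and $\bar x$.

**STEP 0. Junctions.** A *window* is a path of length $2N$. For $w\in\mathcal C_{2N}$, let $y(w)$ be its middle state, and let $\nu(w)=p_N/|p_N|$ be the direction of its admissible costate there.

Suppose that two critical windows $w,w'$ satisfy $y(w)=y(w')$ and $|\nu(w)-\nu(w')|\ge1/4$. Join the first half of $w$ to the second half of $w'$. The resulting window has no admissible costate: such a costate would be admissible on both halves, so its middle term would be a positive multiple of both $\nu(w)$ and $\nu(w')$. These joined windows form a compact set $\mathcal S$ disjoint from $\mathcal C_{2N}$. Choose $\varepsilon_0>0$ with $2\varepsilon_0\le\operatorname{dist}(\mathcal S,\mathcal C_{2N})$. Call a window *remote* if its distance from $\mathcal C_{2N}$ is at least $\varepsilon_0$.

There is $\eta>0$ with the following two properties.

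(a) Critical windows at distance at most $2\eta$ have directions $\nu$ differing by at most $1/4$.

(b) Let $w,w'$ be critical windows with $|y(w)-y(w')|\le6\eta$ and $|\nu(w)-\nu(w')|\ge1/4$. Let $\|g'-g\|_2\le\eta$, and let $\tilde w,\tilde w'$ lie within $\eta$ of $w,w'$ and have $g'$-defect at most $\eta$. Then a remote window with zero $g'$-defect leads from the first state of $\tilde w$ to the last state of $\tilde w'$.

Property (a) is uniform continuity. For (b), join the first half of $\tilde w$ to the second half of $\tilde w'$, using the middle state of $\tilde w'$. The defect is at most $9\eta$. By compactness, the distance to $\mathcal S$ tends to zero uniformly with $\eta$; if $\mathcal S$ is empty, no such pairs exist for small $\eta$. Now apply Lemma 2 to $\mathcal S\times\{0\}$, with $G=g'$ and $\zeta=\varepsilon_0$. Condition (10) holds vacuously.

Choose critical windows $w^1,\dots,w^Q$ such that every critical window is at distance less than $\eta/2$ from one of them. Write $y^i=y(w^i)$ and $\nu^i=\nu(w^i)$, and put

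$$J=N+6NQ,\qquad H=4N(J+1),\qquad H'=2H+J(2H+1).$$

Now let $\|g'-g\|_2\le\eta$, and let a path from $\bar x$ of length $T$ have $g'$-defect $\delta\le\eta$. We assume $T\ge H$. For shorter paths it is enough to keep the same controls, as in the proof of (3).

**STEP 1. Rearrangement.** Consider all paths with the same length and endpoints and with $g'$-defect at most $\delta$. Among them choose one containing the largest possible number of remote windows, no two of which share a step. Mark these windows. From now on we work with this path.

Say that a time $t$ *visits* the index $i$ if the window on $[t-N,t+N]$ lies within $\eta$ of $w^i$ and shares no step with a marked window. Call $i$ *frequent* if at least $6N+1$ times visit it. We claim that

$$i,j\text{ frequent},\quad|y^i-y^j|\le6\eta\quad\Longrightarrow\quad|\nu^i-\nu^j|<1/4. \tag{12}$$

Suppose not. List the visits to $i$ as $a_1<a_2<\cdots$ and those to $j$ as $b_1<b_2<\cdots$. By symmetry we may assume that $a_{2N+1}\le b_{2N+1}$. The times

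$$t_1=a_1,\qquad t_2=a_{2N+1},\qquad t_3=b_{4N+1},\qquad t_4=b_{6N+1}$$

increase with gaps of at least $2N$. Cut the path at these times and put the pieces in the order

$$[0,t_1],\quad[t_3,t_4],\quad[t_2,t_3],\quad[t_1,t_2],\quad[t_4,T].$$

The length and the endpoints are unchanged. Since $g'$ does not depend on time, the defects inside the pieces are unchanged too. At each of the four junctions, half of a visit to $i$ meets half of a visit to $j$. By (b) we can replace each junction by a remote window with zero defect. All the marked windows survive and four more appear, contrary to maximality. This proves (12).

Call a time $t\ge1$ *exceptional* if $t<N$, or if it visits some index but no frequent one. There are at most $J$ such times. Let $Z$ be the set of states at these times, and let $F$ be the set of frequent indices.

**STEP 2. The perturbation.** Call a critical path of length $2H$ *repetitive* if some $w^i$ is at distance less than $\eta/2$ from $6N+1$ of its windows, including the central one, all centred at least $3N$ steps from its ends. This condition is open in $\mathcal C_{2H}$.

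A critical path of length $2H$ with at most $J$ distinct states is repetitive. Indeed, by (R1) it is periodic on $[J,2H-J]$, with a period $q\le J$. So the windows centred at $H+kq$, $|k|\le3N$, all coincide.

By compactness and the last part of (R1), there is therefore $\gamma>0$ with the following two properties.

(c) Every nonrepetitive path in $\mathcal C_{2H}$ has $J+1$ states at mutual distances at least $2\gamma$.

(d) On every path in $\mathcal C_H$ starting within $\gamma$ of $\bar x$, the states at times $1,\dots,J+1$ have mutual distances at least $2\gamma$.

Let $L_0\ge1$ bound the operator norms of $g_x$ and $g_x^{-1}$ on $X\times U$, and put $\Lambda=L_0^{H'}$. Choose $\kappa>0$ with

$$\frac{\gamma}{4\Lambda}-2\kappa QJ\Lambda\ge\frac{\kappa}{4\Lambda}. \tag{13}$$

Define $h_1=\psi\circ g$, where

$$\psi(y)=\big(\kappa+\operatorname{dist}(y,Z)\big)\sum_{i\in F}\max\Big\{0,\,1-\frac{|y-y^i|}{4\eta}\Big\}\,\nu^i .$$

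Let $F$ range over all sets of indices, and $Z$ over all nonempty subsets of $X$ with at most $J$ points. The resulting maps $h_1$ form a compact, uniformly Lipschitz family $\mathcal H$.

Let $\mathcal K_1$ consist of the pairs $(w,h)$ such that $h\in\mathcal H$, the path $w$ is critical with length $\ell\in[H,H']$, and its admissible costate with $|p_\ell|=1$ satisfies

$$\sum_t\langle p_{t+1},h(x_t,u_t)\rangle\ge\kappa/(4\Lambda). \tag{14}$$

This set is compact. Let $\rho_1$ be its constant from Lemma 2, with $\zeta=1$, and fix

$$0<\varepsilon<\min\{\varepsilon_0,\ \eta/2,\ \gamma,\ \kappa,\ \rho_1\}.$$

**STEP 3. Nearly critical pieces.** Divide $[0,T]$ into *cells* of length between $H$ and $H'$, so that every interior cut is more than $H$ steps from every exceptional time. This can be done from left to right, since at most $J(2H+1)$ cuts are forbidden.

The *extension* of a cell is its union with its neighbouring cells. Call a cell *quiet* if the path on its extension is at distance less than $\varepsilon$ from a critical path $w^*$.

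Let $[a,b]$ be a quiet cell other than the last cell. We show that the restriction of $w^*$ to $[a,b]$, paired with $h_1$, belongs to $\mathcal K_1$. Let $x_t^*$ be the states of $w^*$, and let $p_t$ be its admissible costate with $|p_b|=1$. The sum in (14) is

$$\sum_{a<t\le b}\langle p_t,\psi(x_t^*)\rangle,\qquad\text{where }\Lambda^{-1}\le|p_t|\le\Lambda .$$

No remote window fits inside the extension. So no window centred in $(a,b]$ shares a step with a marked window. It follows that every time $t\ge N$ in $(a,b]$ visits some index.

If $t\in(a,b]$ is not exceptional, it visits a frequent index $i$. Then $|x_t^*-y^i|\le2\eta$, so the coefficient of $\nu^i$ in the sum defining $\psi(x_t^*)$ is at least $1/2$. By (a), the direction $p_t/|p_t|$ is within $1/4$ of $\nu^i$. By (12), so is every $\nu^j$ with a nonzero coefficient in that sum. Hence

$$\langle p_t,\psi(x_t^*)\rangle\ge\frac{\kappa+\operatorname{dist}(x_t^*,Z)}{4\Lambda}. \tag{15}$$

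This proves (14) if $(a,b]$ contains no exceptional time.

At an exceptional time, $\operatorname{dist}(x_t^*,Z)<\varepsilon<\kappa$. So all the exceptional terms together are at least $-2\kappa QJ\Lambda$. To offset them, we find $J+1$ states $x_t^*$, with $a<t\le b$, at mutual distances at least $2\gamma$.

In the first cell these states are supplied by (d). In any other cell, take an exceptional time $t$. The interval $[t-H,t+H]$ lies inside $(a,b)$. The path $w^*$ is not repetitive on this interval, for otherwise $t$ would visit a frequent index. So (c) supplies the states.

Since $Z$ has at most $J$ points, one of these states is at distance at least $\gamma$ from $Z$. Its time is not exceptional, and by (15) its term is at least $\gamma/(4\Lambda)$. Now (13) gives (14).

**STEP 4. Realization.** Choose a maximal family of nonquiet cells whose extensions have no cell in common. Every other nonquiet cell lies in one of these extensions or is adjacent to one. In the latter case attach it to an adjacent extension. The path is now divided into quiet cells and *blocks* of at most five cells. On each block it is at distance at least $\varepsilon$ from every critical path.

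Let $\mathcal K_2$ consist of the pairs $(w,h_0)$, where $w$ is a $g$-path with length in $[H,5H']$, at distance at least $\varepsilon/2$ from every critical path of that length. By (9), Lemma 2 applies to this compact set. Let $\rho_2$ be its constant, with $\zeta=1$. Choose $\theta\in(0,1]$ so that $\theta|h|\le\rho_2/2$ on $X\times U$ for all $h\in\mathcal H$.

Let $\rho>0$ be small compared with all the preceding constants. By compactness and the Weierstrass theorem, there is a finite set $\mathcal D$ of nonzero polynomial maps which approximates every member of $h_0+\theta\mathcal H$ to within $\rho$ on $X\times U$. Take $d\in\mathcal D$ within $\rho$ of $h_0+\theta h_1$. Suppose that $\|g'-g\|_2\le\rho$ and $\delta/\rho\le s\le\rho$, and put $G=g'+sd$.

On a block, the $g$-path with the same first state and controls is within $O(\rho)$ of our path. Paired with $h_0$, it therefore belongs to $\mathcal K_2$. Moreover,

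$$|G-g'-sh_0|\le(\rho+\rho_2/2)s\le\rho_2s,\qquad\delta\le\rho_2s .$$

By Lemma 2, $G$ realizes the block.

For a quiet cell other than the last, put $\tilde G(x,u)=G\big(x,u/(1+s)\big)$. Since $h_0=g_uu$, this rescaling cancels the term $sh_0$ to first order, and Taylor's formula gives

$$|\tilde G-g'-\theta sh_1|=O(\rho s+s^2)\le\rho_1\theta s .$$

Also $\delta\le\rho_1\theta s$. By Step 3 and Lemma 2, with $\theta s$ in place of $s$, the map $\tilde G$ realizes the cell. Dividing the controls by $1+s$ shows that $G$ realizes it too.

These realizations have matching endpoints, so together they form a $G$-path from $\bar x$. If the last cell is still untreated, we use its own controls on it. Its length is at most $H'$, so the error in the last state is $O(s+\delta)\le C_0s$. Q.E.D.

## 5. COMPUTATIONAL ASPECTS

For a fixed Lipschitz $f$, Theorem 1 gives three statements that hold for almost every $\omega$:

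$$\lambda_\infty(g_\omega)<\infty,\qquad\liminf_{T\to\infty}\lambda_T(g_\omega)<\infty,\qquad\lambda_T(g_\omega)=O(T\log^2T).$$

The first follows by letting $K\to\infty$ in (5), the second from Fatou's lemma, and the third from the Borel–Cantelli lemma. In each case one then lets $\alpha\to0$. Thus, with a free terminal time, almost every system has a single exact penalty parameter for paths of all lengths.

The theorem also controls the adjoint system. Suppose that $f$ is $C^1$. Along any optimal trajectory put $p_T=\nabla f(x_T)$ and $p_t=A_t^\top p_{t+1}$. Keep the controls, and introduce an error $-\delta p_t/|p_t|$ in the equation for $x_t$ whenever $p_t\neq0$. The cost falls by $\delta\sum|p_t|+o(\delta)$, so

$$\sum_{t=1}^T|p_t|\le\lambda_T(g_\omega).$$

Along optimal trajectories, the sum of the norms of all the adjoint variables is therefore bounded in probability uniformly in $T$. Along other trajectories it may grow exponentially.

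Finally, consider dynamic programming on a grid; convergence results for related schemes are given in [13]. Take finite $\tau$-nets $X_\tau\subset X$ and $U_\tau\subset U$, with $\bar x\in X_\tau$. Let $L$ be a Lipschitz constant in $(x,u)$ for all the $g_\omega$. Draw an arc from $x\in X_\tau$ to $x'\in X_\tau$ if

$$|x'-g_\omega(x,u)|\le(2L+1)\tau\quad\text{for some }u\in U_\tau .$$

Let $\hat V_T$ be the least value of $f$ at the nodes reachable from $\bar x$ in exactly $T$ steps. Rounding an optimal trajectory gives a walk in this graph, and every walk gives a path with defect at most $(2L+1)\tau$. Hence

$$V_T-(2L+1)\,\tau\,\lambda_T\ \le\ \hat V_T\ \le\ V_T+M\tau .$$

By Theorem 1, for any prescribed accuracy and confidence there is one grid that approximates the globally optimal value for each horizon. The number $\hat V_T$ is computed with $O(\log T)$ products of Boolean matrices whose size does not depend on $T$.

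These results concern global minima. They do not exclude infeasible local minima of (2), and they do not assert exactness for each fixed control, as Theorem 1 of [1] does. We have not estimated the constant in (5), and we do not know whether $\sup_T\lambda_T(g_\omega)$ is finite almost surely.

## References

(1) Nurminski, E.A., An Application of Nondifferentiable Optimization in Optimal Control, in L.C.W. Dixon and G.P. Szegö (eds.), *Numerical Optimisation of Dynamic Systems*, North-Holland (1980), pp. 137–158; IIASA RR-81-12.

(2) Dolgopolik, M.V., and A.V. Fominyh, Exact Penalty Functions for Optimal Control Problems I: Main Theorem and Free-Endpoint Problems, arXiv:1903.00236 (2019).

(3) Na, S., and M. Anitescu, Exponential Decay in the Sensitivity Analysis of Nonlinear Dynamic Programming, *SIAM Journal on Optimization*, Vol. 30 (2020), pp. 1527–1554.

(4) Shin, S., and V.M. Zavala, Controllability and Observability Imply Exponential Decay of Sensitivity in Dynamic Optimization, arXiv:2101.06350 (2021).

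(5) Clarke, F.H., A New Approach to Lagrange Multipliers, *Mathematics of Operations Research*, Vol. 1 (1976), pp. 165–174.

(6) Spielman, D.A., and S.-H. Teng, Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time, *Journal of the ACM*, Vol. 51 (2004), pp. 385–463.

(7) Bonatti, C., and S. Crovisier, Récurrence et généricité, *Inventiones Mathematicae*, Vol. 158 (2004), pp. 33–104.

(8) Colonius, F., and W. Kliemann, *The Dynamics of Control*, Birkhäuser (2000).

(9) Chitour, Y., F. Jean and E. Trélat, Genericity Results for Singular Curves, *Journal of Differential Geometry*, Vol. 73 (2006), pp. 45–73.

(10) Agrachev, A.A., and Yu.L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer (2004).

(11) Mather, J.N., Action Minimizing Invariant Measures for Positive Definite Lagrangian Systems, *Mathematische Zeitschrift*, Vol. 207 (1991), pp. 169–207.

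(12) Lin, S., and B.W. Kernighan, An Effective Heuristic Algorithm for the Traveling-Salesman Problem, *Operations Research*, Vol. 21 (1973), pp. 498–516.

(13) Reissig, G., and M. Rungger, Symbolic Optimal Control, arXiv:1709.07333 (2017).
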